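\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Geff}{G^{\mathrm{eff}}}
\newcommand{\ud}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title{Secure Block Joint Source-Channel Coding with Deterministic and Randomness-Limited Sequential Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
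\maketitle

\begin{abstract}
Ghourchian, Oechtering, and Skoglund gave inner and outer bounds for sending an IID source sequentially over a wiretap channel under cumulative rate and leakage constraints. We determine the exact distortion limit, together with its dependence on a cumulative budget of encoder randomness. Alphabets and distortion values are finite. When the sub-block encoders use independent private seeds, we obtain a single-letter characterization for every discrete memoryless wiretap channel and every budget. The zero budget solves the problem as it was originally defined, with deterministic encoders, for which the earlier inner bound does not hold. When the encoders may also store past seeds, we obtain the exact limit for every budget if the legitimate channel is more capable than the eavesdropper's, and inner and outer bounds otherwise.
\end{abstract}

\section{Introduction}
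We consider an independent and identically distributed (IID) source that arrives in sub-blocks and is sent over a wiretap channel as it arrives. The decoder waits for the whole transmission and must meet an average distortion level. The eavesdropper is constrained throughout. A \emph{cumulative rate distribution function} (CRDF) $G$ specifies how many channel uses have been offered by each time, and a \emph{cumulative leakage function} (CLF) $L$ specifies how much the eavesdropper may know by then. We ask for the least distortion when the private randomness of the encoders is also limited, possibly to none.

The noiseless version of the problem was solved by Ghourchian et al.\ \cite{HFTM21} in terms of the concave envelope of an effective rate function. The wiretap version is due to Ghourchian, Oechtering, and Skoglund \cite{GOS23}. They derived inner and outer bounds from piecewise linear approximations of the rate-leakage region, and left the exact region open. Their codes are defined to be deterministic, whereas their achievability proof applies a stochastic wiretap encoder to each sub-block. The difference matters: even when the two bounds of \cite{GOS23} coincide, deterministic codes need not attain them (Example~\ref{ex:one}).

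Much more is known for a single block. The wiretap channel with free randomness was treated by Wyner \cite{Wyner75} and by Csisz\'ar and K\"orner \cite{CK78}, and Yamamoto \cite{Yamamoto97} combined secrecy with a fidelity criterion. Rate-limited randomness was studied by Bloch and Kliewer \cite{BK12} for more capable channels and by Watanabe and Oohama \cite{WO12} for general ones. For deterministic encoders, leakage is the same as the disturbance of Bandemer and El Gamal \cite{BE11}, who solved the case of one disturbance constraint. Sending a key in one block for use as a one-time pad in a later block is a technique from delay-limited secrecy over fading channels \cite{KKEY09,GTKES11}. Our codes are assembled from these ingredients, and we claim no novelty for the one-block trade-off.

Our contribution is the exact solution of the sequential problem under a cumulative randomness budget. Theorem~\ref{thm:fresh} gives it for every discrete memoryless wiretap channel when each encoder has its own seed. It covers the deterministic codes defined in \cite{GOS23}, the stochastic codes used there, and all budgets in between. Theorem~\ref{thm:stored} gives it for more capable channels when seeds can be stored. The main step is the converse. The leakage increments of a sequential code need not obey the one-block trade-off, since a sub-block can repeat what the eavesdropper has already seen. We reassign the leakage among the sub-blocks so that each obeys that trade-off, while all leakage and causality constraints are kept at once.

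Section~\ref{sec:problem} defines the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:lemmas} collects lemmas, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\emph{Notations}: We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$, $x_m^n=(x_m,\ldots,x_n)$, and $x^n=x_1^n$. Information is measured in bits. A bold letter $\bV_i$ denotes the $i$th sub-block, $\bV_{\le i}$ and $\bV_{>i}$ denote groups of sub-blocks, and $\bV$ denotes all of them. Integrals against $\mathrm{d}G$ are Lebesgue--Stieltjes integrals, and $\int_\alpha^\beta$ is taken over $(\alpha,\beta]$. For a function $A$ on $[0,1]$, $\hat A$ is its least concave majorant (its envelope) and $\check A$ is its greatest convex minorant.

\section{Problem Statement and New Definitions}\label{sec:problem}
The source $\bX$ has $N=nk$ IID symbols and is split into sub-blocks $\bX_1,\ldots,\bX_k$ of length $n$. The channel $p(v,z|u)$ is memoryless and has no feedback. The decoder observes $V$ and the eavesdropper observes $Z$. All alphabets are finite, and the distortion measure $d\colon\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ is finite-valued. (The value $\infty$, which \cite{GOS23} allows, is excluded here.)

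\begin{definition}[Cumulative functions]
As in \cite{HFTM21,GOS23}, a function from $[0,1]$ to $[0,\infty)$ is a \emph{regular cumulative function} if it is non-decreasing, right-continuous, and zero at $0$. We are given three of them: the CRDF $G$, the CLF $L$, and the \emph{cumulative randomness function} $F$.
\end{definition}

Put $r_i=G(\frac ik)-G(\frac{i-1}k)$, $n_i=\lfloor Nr_i\rfloor$, and $m_i=n_1+\cdots+n_i$. Sub-block $i$ occupies the channel uses $\cI_i=\{m_{i-1}+1,\ldots,m_i\}$, with input $\bU_i$ and outputs $\bV_i,\bZ_i$.

\begin{definition}[Sequential codes with limited randomness]\label{def:code}
A $(G,F,k,n)$-code has finite-valued seeds $\Omega_1,\ldots,\Omega_k$, independent of each other and of the source, with
\begin{equation}\label{eq:budget}
\sum_{i\le j}H(\Omega_i)\le NF(\tfrac jk),\qquad j=1,\ldots,k.
\end{equation}
Neither receiver is given the seeds. The code has \emph{fresh seeds} if its encoders have the form $\bU_i=\varphi_i(\bX_{\le i},\Omega_i)$. It has \emph{stored seeds} if they have the form $\bU_i=\varphi_i(\bX_{\le i},\Omega_1,\ldots,\Omega_i)$. The decoder outputs $\hat\bX=\psi(\bV)$.
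\end{definition}

For $F\equiv0$, both classes reduce to the deterministic codes of \cite[Definition~4]{GOS23}.

\begin{definition}[Achievable distortion]\label{def:ach}
A level $\bar d$ is achievable for $(G,L,F)$, with fresh or with stored seeds, if for every $k$ there is a sequence of $(G,F,k,n)$-codes of that class with
\begin{align}
\limsup_{n\to\infty}\frac1N\sum_{\tau=1}^N\mathbb E[d(X_\tau,\hat X_\tau)]&\le\bar d,\label{eq:dist}\\
\limsup_{n\to\infty}\frac1N I(\bX_{\le j};\bZ_{\le j})&\le L(\tfrac jk),\qquad j=1,\ldots,k.\label{eq:leak}
\end{align}
\end{definition}

By causality, $I(\bX_{\le j};\bZ_{\le j})=I(\bX;\bZ_{\le j})$. The asymptotic constraint \eqref{eq:leak} is the one verified in the achievability proof of \cite{GOS23}. Definition~5 of that paper imposes the bound for every $n$. For deterministic codes we show that both versions have the same answer.

\section{Main Results}\label{sec:main}
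Let $C=\max_{p(u)}I(U;V)$, and let $D(R)=\min\{\mathbb E[d(X,\hat X)]: I(X;\hat X)\le R\}$ be the distortion-rate function. It is convex, non-increasing, and continuous on $[0,\infty)$, and constant for $R\ge H(X)$. For a regular cumulative function $A$, put
\begin{equation}\label{eq:functional}
\cD(A)=\int_0^1D\big(\hat A'(\alpha)\big)\ud\alpha .
\end{equation}
This is the functional used in \cite{HFTM21,GOS23}.

Let $\cR$ be the set of $(a,e,g)\in[0,\infty)\times\mathbb R\times[0,\infty)$ that satisfy
\begin{subequations}\label{eq:R}
\begin{align}
a&\le I(W;V),\label{eq:Ra}\\
g&\ge I(U;Z|W),\label{eq:Rb}\\
a-e&\le I(W;V|T)-I(W;Z|T),\label{eq:Rc}\\
e+g&\ge I(U;Z|T)\label{eq:Rd}
\end{align}
\end{subequations}
for some finite-valued Markov chain $T\to W\to U\to(V,Z)$. Let $\cR^+=\cR\cap\{e\ge0\}$. The coordinates are the data rate, the leakage, and the randomness per channel use. The set $\cR^+$ is a rate-leakage form of the region of \cite[Theorem~2]{WO12}. A negative value of $e$ will mean that key is produced at rate $-e$.

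For $\cS\in\{\cR^+,\cR\}$, an \emph{$\cS$-schedule} for $(G,L,F)$ is a bounded Borel map $(a,e,g)\colon[0,1]\to\cS$ such that
\begin{equation}\label{eq:schedule}
\int_0^\alpha e\ud G\le L(\alpha),\qquad \int_0^\alpha g\ud G\le F(\alpha),\qquad \alpha\in[0,1].
\end{equation}
Its effective CRDF is $\Geff(\alpha)=\int_0^\alpha a\ud G$. We define
\[
D^*_{\cS}(G,L,F)=\inf\big\{\cD(\Geff): (a,e,g)\text{ is an $\cS$-schedule for }(G,L,F)\big\}.
\]

We begin with fresh seeds.

\begin{theorem}\label{thm:fresh}
For every discrete memoryless wiretap channel and all $G,L,F$, the level $\bar d$ is achievable with fresh seeds if and only if
\[
\bar d\ge D^*_{\cR^+}(G,L,F).
\]
\end{theorem}
\begin{proof}
See Sections~\ref{sec:convfresh} and~\ref{sec:ach}.
\end{proof}

For stored seeds, let $\Delta=\max_{p(u)}[I(U;Z)-I(U;V)]\ge0$. The condition $\Delta=0$ says that the legitimate channel is \emph{more capable}. It holds in particular for degraded wiretap channels.

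\begin{theorem}\label{thm:stored}
With stored seeds, $\bar d$ is achievable if $\bar d\ge D^*_{\cR}(G,L,F)$, and only if $\bar d\ge D^*_{\cR}(G,L+\Delta G,F)$. Hence, if the legitimate channel is more capable, the least achievable distortion is $D^*_{\cR}(G,L,F)$ for all $G,L,F$.
\end{theorem}
\begin{proof}
See Sections~\ref{sec:convstored} and~\ref{sec:ach}.
\end{proof}

For more capable channels, then, storing seeds does exactly one thing: it removes the sign constraint on $e$. Both converses charge sub-block $i$ at most $n_i\log|\cU|$ bits of randomness, whatever its seed. So the case $F=G\log|\cU|$ of the theorems also describes codes that are not subject to \eqref{eq:budget}.

Next we specialize to deterministic codes. For $0\le a\le C$, let
\begin{equation}\label{eq:lambda}
\lambda(a)=\min_{p(t,u):\,I(U;V)\ge a}\Big\{I(U;Z|T)+\big(a-I(U;V|T)\big)^+\Big\}.
\end{equation}
This is the boundary of the rate-disturbance region of \cite[Theorem~1]{BE11}.

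\begin{corollary}\label{cor:det}
For every discrete memoryless wiretap channel, the least distortion achievable with deterministic codes is the infimum of $\cD(\Geff)$ over all Borel $a\colon[0,1]\to[0,C]$ with
\begin{equation}\label{eq:detschedule}
\int_0^\alpha\lambda(a)\ud G\le L(\alpha),\qquad\alpha\in[0,1].
\end{equation}
The same holds if the leakage bounds are imposed for every $n$, as in \cite[Definition~5]{GOS23}.
\end{corollary}

When channel uses are offered at a constant rate, the optimization has a closed form. Its shape is familiar from scheduling with harvested energy \cite{YU12}.

\begin{corollary}\label{cor:linear}
Let $G(\alpha)=r\alpha$ with $r>0$, and let $\kappa(e)=\max\{a\in[0,C]:\lambda(a)\le e\}$. For every CLF $L$, the least distortion achievable with deterministic codes is
\[
D\left(r\int_0^1\kappa\big(\check L'(\alpha)/r\big)\ud\alpha\right).
\]
\end{corollary}
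\begin{proof}[Proof of Corollaries~\ref{cor:det} and~\ref{cor:linear}]
See Section~\ref{sec:cor}.
\end{proof}

Two examples compare these results with \cite{GOS23}.

\begin{example}[The cost of limited randomness]\label{ex:one}
Let $V=U$ be binary, and let $Z$ be $U$ erased with probability $\epsilon\in(0,1)$. Then
\begin{equation}\label{eq:bec}
\cR=\big\{(a,e,g): 0\le a\le1,\ g\ge0,\ e\ge a-\epsilon,\ e\ge(1-\epsilon)a-\epsilon g\big\}.
\end{equation}
To see this, put $c=I(W;U|T)\le1$. Then \eqref{eq:Rc} reads $a-e\le\epsilon c$, and \eqref{eq:Rd} implies $e+g\ge(1-\epsilon)c$. Eliminating $c$ gives the last two inequalities of \eqref{eq:bec}. For the reverse inclusion, take $T$ constant, $W=U$, and $H(U)=\min\{1,a+g\}$.

Now let $G,L,F$ be linear with slopes $r>0$, $l$, and $f$. With either class of seeds, the least distortion is
\begin{equation}\label{eq:becD}
D\left(\min\Big\{r,\ \epsilon r+l,\ \frac{l+\epsilon f}{1-\epsilon}\Big\}\right).
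\end{equation}
Indeed, integrating \eqref{eq:bec} bounds $\Geff(1)$ by this minimum, Jensen's inequality gives $\cD(\Geff)\ge D(\Geff(1))$, and a constant schedule attains equality. Both bounds of \cite{GOS23} give \eqref{eq:becD} without the third term. For a uniform binary source with Hamming distortion, $r=1/\epsilon$, and $l=0$, they give distortion $0$, while deterministic codes cannot go below $1/2$. Thus \cite[Theorem~2]{GOS23} must be read as a statement about stochastic encoders.
\end{example}

\begin{example}[The gain from storing seeds]
Keep this source and channel, with $\epsilon=1/2$ and $L\equiv0$. Let $G$ consist of a jump of $3/2$ at $\alpha=1/2$ and a jump of $1/2$ at $\alpha=1$. Let $F$ consist of a jump of $1$ at $\alpha=1/2$. Using $(\frac13,-\frac16,\frac23)$ at the first jump and $(1,\frac12,0)$ at the second gives an $\cR$-schedule whose effective CRDF has envelope $\alpha$. So stored seeds achieve distortion $0$. An $\cR^+$-schedule has $e=0$, and hence $a\le1/2$, at both jumps. Then $\Geff(1)-\Geff(\frac12)\le\frac14$, so fresh seeds give distortion at least $\frac12D(\frac12)>0$ under any budget.
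\end{example}

\section{Useful Definitions and Lemmas}\label{sec:lemmas}
Let $f\colon[0,\infty)\to\mathbb R$ be continuous, convex, non-increasing, and eventually equal to a constant $f_\infty$. Its second derivative is a non-negative measure $\sigma_f$ on $(0,\infty)$, and integrating twice gives
\begin{equation}\label{eq:hinge}
f(x)=f_\infty+\int(\theta-x)^+\,\sigma_f(\mathrm d\theta),\qquad x\ge0.
\end{equation}
The first lemma uses \eqref{eq:hinge} to remove the envelope from \eqref{eq:functional}. It takes the place of the majorization argument of \cite{HFTM21}.

\begin{lemma}\label{lem:tail}
Let $A$ be a regular cumulative function. Then $\hat A$ is continuous and non-decreasing, $\hat A(0)=0$, $\hat A(1)=A(1)$, and
\begin{equation}\label{eq:tail}
\cD(A)=D_\infty+\int\sup_{\alpha\in[0,1]}\big\{\theta(1-\alpha)-A(1)+A(\alpha)\big\}\,\sigma_D(\mathrm d\theta).
\end{equation}
The supremum may be restricted to dyadic $\alpha$.
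\end{lemma}
\begin{proof}
The constant $A(1)$ majorizes $A$. So the concave function $\hat A$ attains its maximum $A(1)$ at $1$, and is non-decreasing and continuous on $(0,1]$. For $\alpha_0>0$, the line $A(\alpha_0)+\alpha A(1)/\alpha_0$ majorizes $A$. Letting $\alpha_0\downarrow0$ shows that $\hat A(0+)=\hat A(0)=0$. Since $\hat A'$ is non-increasing,
\[
\int_0^1(\theta-\hat A')^+=\max_\alpha\int_\alpha^1(\theta-\hat A')=\max_\alpha\big\{\theta(1-\alpha)-A(1)+\hat A(\alpha)\big\}.
\]
The functions $A$ and $\hat A$ have the same affine majorants, so $\hat A(\alpha)-\theta\alpha$ and $A(\alpha)-\theta\alpha$ have the same supremum. Now \eqref{eq:tail} follows from \eqref{eq:hinge} and Tonelli's theorem. The last claim follows from right-continuity.
\end{proof}

\begin{lemma}\label{lem:region}
The region $\cR$ has the following properties.
\begin{enumerate}
\item[(i)] It is closed and convex, and contains $(a,a,0)$ for $0\le a\le C$. In \eqref{eq:R} one may take $|\mathcal T|\le|\cU|+3$ and $|\mathcal W|\le(|\cU|+3)(|\cU|+1)$.
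\item[(ii)] $(a,e,0)\in\cR$ if and only if $0\le a\le C$ and $e\ge\lambda(a)$.
\item[(iii)] If $a,g\ge0$ and $a+g\le C$, then $(a,\lambda(a+g)-g,g)\in\cR$.
\item[(iv)] If $(a,e,g)\in\cR$, then $(a+e^-,e^+,g-e^-)\in\cR^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Adding a time-sharing variable to both $T$ and $W$ averages the right-hand sides of \eqref{eq:Rb}--\eqref{eq:Rd}, and gives at least the average in \eqref{eq:Ra}. This proves convexity. For $(a,a,0)$, take $T=W=U$ with a capacity-achieving input.

The right-hand sides of \eqref{eq:R} depend only on $p(u)$, $H(V|T)$, $H(Z|T)$, $H(V|W)$, and $H(Z|W)$, and do not change if $W$ is replaced by $(T,W)$. By the support lemma \cite[Appendix~C]{EK11}, $|\cU|+3$ values of $T$ suffice to preserve these quantities. Given each $t$, a further $|\cU|+1$ values of $W$ preserve $p(u|t)$, $H(V|W,T=t)$, and $H(Z|W,T=t)$. Closedness follows by compactness.

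(ii) If $g=0$, then $I(U;Z|W)=0$, so $I(W;Z|T)=I(U;Z|T)$. Replacing $W$ by $U$ therefore preserves \eqref{eq:R}. With $W=U$, the inequalities are those that define \eqref{eq:lambda}, and the minimum there exists by (i).

(iii) Take $W=U$ and a minimizer for $\lambda(a+g)$.

(iv) Suppose $e<0$, and keep the same auxiliary variables. The left-hand sides of \eqref{eq:Rc} and \eqref{eq:Rd} are unchanged. These two inequalities also give $a-e\le I(W;V|T)\le I(W;V)$ and $g+e\ge I(U;Z|T)\ge I(U;Z|W)$.
\end{proof}

We use the Csisz\'ar sum identity \cite{CK78,EK11} in the following form.

\begin{lemma}\label{lem:sum}
For any finite-valued $M,Y,V^m,Z^m$, and $T_\tau=(Y,Z^{\tau-1},V_{\tau+1}^m)$,
\[
\sum_{\tau=1}^m\big[I(M;V_\tau|T_\tau)-I(M;Z_\tau|T_\tau)\big]=I(M;V^m|Y)-I(M;Z^m|Y).
\]
The same holds for $T_\tau=(Y,V^{\tau-1},Z_{\tau+1}^m)$.
\end{lemma}
\begin{proof}
The summand equals $I(M;Z^{\tau-1},V_\tau^m|Y)-I(M;Z^\tau,V_{\tau+1}^m|Y)$, so the sum telescopes. Reversing time gives the second claim.
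\end{proof}

\begin{remark}\label{rem:select}
Let $\xi,\zeta\ge0$ be random variables on a finite probability space, with $\mathbb E[\xi]\le\eta$ and $0<\eta<1$. By Markov's inequality, some outcome of positive probability has both $\xi\le\sqrt\eta$ and $\zeta\le\mathbb E[\zeta]/(1-\sqrt\eta)$. We use this to fix random choices, with $\xi$ an error probability and $\zeta$ a leakage.
\end{remark}

The last lemma is the superposition code of \cite{CE12,WO12}. We include a proof because we need the randomness bound to hold exactly, also when $g=0$. Here and below, lengths of bit strings are written as if they were integers.

\begin{lemma}\label{lem:block}
Let $(a,e,g)\in\cR$ with $0\le e\le a$, and let $0<\delta<1$. Let $S$, $P$, and $\Omega$ be independent uniform strings, with $S$ of $(1-\delta)m(a-e)$ bits and $P$ of $(1-\delta)me$ bits. There are encoders $u^m(S,P,\Omega)$, with $\Omega$ of at most $(1-\delta)mg$ bits, such that $(S,P)$ can be decoded from $V^m$ with vanishing error probability as $m\to\infty$, and
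\[
I(S;Z^m)\le\delta m\log|\cU|+o(m).
\]
If $e=g=0$, all codewords induce the same distribution of $Z^m$.
\end{lemma}
\begin{proof}
Take $T,W,U$ as in \eqref{eq:R}. Put $b=I(W;Z|T)$ and $q=I(U;Z|W)$, so that $b+q=I(U;Z|T)$. Split $P=(P_0,P_1)$ and $\Omega=(\Omega',\Omega'')$. In units of $(1-\delta)m$ bits, give $P_0,P_1,\Omega',\Omega''$ the lengths
\[
(e-b)^+,\qquad \min\{e,b\},\qquad (b-e)^+,\qquad q,
\]
respectively. By \eqref{eq:Rb} and \eqref{eq:Rd}, $(b-e)^++q\le g$. Draw a superposition codebook $\mathcal C$: words $t^m(P_0)$ from $p(t)$, over them words $w^m(P_0,P_1,\Omega',S)$ from $p(w|t)$, and over those the inputs $u^m(P_0,P_1,\Omega',S,\Omega'')$ from $p(u|w)$.

In the same units, $(P_1,\Omega',S)$ has length $b+a-e\le I(W;V|T)$ by \eqref{eq:Rc}. Together with $P_0$ it has length $\max\{a,b+a-e\}\le I(W;V)$. The factor $1-\delta$ makes each rate condition strict, unless the index concerned is empty. By the packing lemma \cite{EK11}, joint typicality decoding recovers $(S,P,\Omega')$ from $V^m$ with vanishing error probability.

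Similarly, $\Omega''$ has length $I(U;Z|W)$, and $J=(P_1,\Omega',\Omega'')$ has length $I(U;Z|T)$. Hence $J$ can be decoded from $(Z^m,P_0,S,\mathcal C)$, and
\begin{align*}
I(S;Z^m|\mathcal C)&\le I(S;Z^m|P_0,\mathcal C)=I(S,J;Z^m|P_0,\mathcal C)-I(J;Z^m|S,P_0,\mathcal C)\\
&\le m(b+q)-(1-\delta)m(b+q)+o(m).
\end{align*}
Here the first term is bounded by $m[H(Z|T)-H(Z|U)]$, and the second by Fano's inequality. Since $b+q\le\log|\cU|$, Remark~\ref{rem:select} yields the required codebook.

If $e=g=0$, there is a single word $t^m$, and $I(U;Z|T)=0$. Then $p(z|u)=p(z|t)$ whenever $p(t,u)>0$, which proves the last claim.
\end{proof}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of the Converse of Theorem~\ref{thm:fresh}}\label{sec:convfresh}
There are three steps.
\begin{enumerate}
\item We assign to each sub-block of a given code a triple $(A_i,E_i,\Gamma_i)$, with entries at most $2n_i\log|\cU|$ in absolute value, such that for $j=0,\ldots,k$,
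\begin{align}
\sum_{i>j}A_i&\ge I(\bX_{>j};\bV),\label{eq:A}\\
\sum_{i\le j}E_i&\le I(\bX;\bZ_{\le j}),\label{eq:E}\\
\sum_{i\le j}\Gamma_i&\le NF(\tfrac jk).\label{eq:Gamma}
\end{align}
\item We show that $(A_i,E_i,\Gamma_i)\in n_i\cR^+$.
\item We let $n$ and $k$ grow and extract a schedule with $\cD(\Geff)\le\bar d$.
\end{enumerate}

\textbf{Proof of Step 1}:
With fresh seeds, the triples $(\bU_i,\bV_i,\bZ_i)$ are independent across $i$ given $\bX$. Hence, if $O$ consists of outputs of some sub-blocks and $O',O''$ consist of outputs of other sub-blocks,
\begin{equation}\label{eq:ci}
I(\bX;O|O',O'')=H(O|O',O'')-H(O|\bX)\le I(\bX;O|O').
\end{equation}
Let $Y_i=(\bZ_{<i},\bV_{>i})$, the eavesdropper's past together with the decoder's future. Define
\begin{gather*}
A_i=I(\bX;\bV_i|\bV_{>i}),\qquad \Gamma_i=I(\bU_i;\bZ_i|\bX),\\
E_i=A_i-I(\bX;\bV_i|Y_i)+I(\bX;\bZ_i|Y_i).
\end{gather*}
Each mutual information here is at most $n_i\log|\cU|$. By \eqref{eq:ci}, $I(\bX;\bV_i|Y_i)\le A_i$, so
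\begin{equation}\label{eq:Epos}
E_i\ge I(\bX;\bZ_i|Y_i)\ge0.
\end{equation}

\emph{Proof of \eqref{eq:A}}: By the chain rule,
\begin{equation}\label{eq:suffix}
\sum_{i>j}A_i=I(\bX;\bV_{>j})\stackrel{(a)}{\ge}I(\bX;\bV_{>j}|\bV_{\le j})\ge I(\bX_{>j};\bV_{>j}|\bV_{\le j})\stackrel{(b)}{=}I(\bX_{>j};\bV),
\end{equation}
where $(a)$ is \eqref{eq:ci}, and $(b)$ holds because causality makes $\bV_{\le j}$ independent of $\bX_{>j}$.

\emph{Proof of \eqref{eq:E}}: Put $\Psi_j=I(\bX;\bZ_{\le j},\bV_{>j})$. Then $E_i=A_i+\Psi_i-\Psi_{i-1}$ and $\sum_{i\le j}A_i=\Psi_0-I(\bX;\bV_{>j})$. Therefore
\[
\sum_{i\le j}E_i=\Psi_j-I(\bX;\bV_{>j})=I(\bX;\bZ_{\le j}|\bV_{>j})\le I(\bX;\bZ_{\le j}),
\]
again by \eqref{eq:ci}.

\emph{Proof of \eqref{eq:Gamma}}: We have $\Gamma_i\le H(\bU_i|\bX)\le H(\Omega_i)$, and \eqref{eq:budget} applies.

\textbf{Proof of Step 2}:
If $n_i=0$, the triple is zero. Otherwise, for $\tau\in\cI_i$ let
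\[
T_\tau=(Z^{\tau-1},V_{\tau+1}^{m_k}),\qquad W_\tau=(\bX,T_\tau).
\]
The channel is memoryless and has no feedback, so $T_\tau\to W_\tau\to U_\tau\to(V_\tau,Z_\tau)$ is a Markov chain whose last link is the channel. With all sums over $\tau\in\cI_i$,
\begin{align*}
\sum I(W_\tau;V_\tau)&\ge\sum I(\bX;V_\tau|V_{\tau+1}^{m_k})=A_i,\\
\sum I(U_\tau;Z_\tau|W_\tau)&\stackrel{(a)}{\le}H(\bZ_i|\bX)-H(\bZ_i|\bU_i)=\Gamma_i,\\
\sum\big[I(W_\tau;V_\tau|T_\tau)-I(W_\tau;Z_\tau|T_\tau)\big]&\stackrel{(b)}{=}I(\bX;\bV_i|Y_i)-I(\bX;\bZ_i|Y_i)=A_i-E_i,\\
\sum I(U_\tau;Z_\tau|T_\tau)&\stackrel{(c)}{\le}H(\bZ_i|Y_i)-H(\bZ_i|\bU_i)\\
&\stackrel{(d)}{=}I(\bX;\bZ_i|Y_i)+\Gamma_i\stackrel{(e)}{\le}E_i+\Gamma_i.
\end{align*}
Here $(a)$ and $(c)$ hold because $T_\tau$ contains $Y_i$ and the earlier symbols of $\bZ_i$; $(b)$ is Lemma~\ref{lem:sum} applied to sub-block $i$ with $M=\bX$ and $Y=Y_i$; $(d)$ uses $H(\bZ_i|\bX,Y_i)=H(\bZ_i|\bX)$; and $(e)$ is \eqref{eq:Epos}.

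Choose $\tau$ uniformly from $\cI_i$, independently of everything else, and put $T=(T_\tau,\tau)$, $W=(W_\tau,\tau)$, and $U=U_\tau$. The four relations then give \eqref{eq:R} for $(A_i,E_i,\Gamma_i)/n_i$. Together with $E_i\ge0$, this proves the step.

\textbf{Proof of Step 3}:
Suppose that $\bar d$ is achievable. For each $\nu\in\mathbb N$, let $k=2^\nu$. Pick a code whose distortion is at most $\bar d+1/\nu$ and whose normalized leakages are at most $L(j/k)+1/\nu$. Let $(a_\nu,e_\nu,g_\nu)$ be the step function equal to $(A_i,E_i,\Gamma_i)/(Nr_i)$ on $(\frac{i-1}k,\frac ik]$, or to zero there if $r_i=0$. Its values lie in $\cR^+$, because $n_i\le Nr_i$ and $\cR^+$ is convex and contains zero. Put $G_\nu(\alpha)=\int_0^\alpha a_\nu\ud G$.

Let $R_i=I(\bX_i;\bV)/n$. By the converse of the rate-distortion theorem, sub-block $i$ has distortion at least $D(R_i)$. The source sub-blocks are independent, so \eqref{eq:A} gives
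\[
\frac1k\sum_{i>j}R_i\le\frac1NI(\bX_{>j};\bV)\le G_\nu(1)-G_\nu(\tfrac jk).
\]
Using \eqref{eq:hinge} and $\sum_i(\theta-R_i)^+\ge\sum_{i>j}(\theta-R_i)$, we obtain
\begin{equation}\label{eq:finitek}
\bar d+\frac1\nu\ge\frac1k\sum_{i=1}^kD(R_i)\ge D_\infty+\int\max_{0\le j\le k}\Big\{\theta\big(1-\tfrac jk\big)-G_\nu(1)+G_\nu(\tfrac jk)\Big\}\,\sigma_D(\mathrm d\theta).
\end{equation}

The step functions take values in a fixed compact convex subset of $\cR^+$. The maps with values in that subset form a closed, bounded, convex set in the Hilbert space $L^2(\mathrm dG;\mathbb R^3)$. Hence a subsequence converges weakly to such a map $(a,e,g)$. Along it, the integrals over each interval $(0,\alpha]$ converge.

By \eqref{eq:E} and \eqref{eq:Gamma}, the limit satisfies \eqref{eq:schedule} at dyadic $\alpha$, and then at all $\alpha$ by right-continuity. So it is an $\cR^+$-schedule, and $G_\nu\to\Geff$ pointwise. The integrand in \eqref{eq:finitek} is non-negative (take $j=k$). Its lower limit is at least the supremum over dyadic $\alpha$ in \eqref{eq:tail} with $A=\Geff$. Fatou's lemma and Lemma~\ref{lem:tail} give $\bar d\ge\cD(\Geff)$. \qed

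\subsection{Proof of the Converse of Theorem~\ref{thm:stored}}\label{sec:convstored}
With stored seeds, \eqref{eq:ci} can fail, so we use different triples. For each channel use $\tau$, define
\[
a_\tau=I(\bX;V_\tau|V^{\tau-1}),\qquad g_\tau=I(U_\tau;V_\tau|\bX,V^{\tau-1}),\qquad c_\tau=a_\tau+g_\tau .
\]
Then $c_\tau=I(U_\tau;V_\tau|V^{\tau-1})\le C$. Put $e_\tau=\lambda(c_\tau)-g_\tau$, and let $(A_i,E_i,\Gamma_i)$ be the sum of $(a_\tau,e_\tau,g_\tau)$ over $\tau\in\cI_i$. By Lemma~\ref{lem:region}, this triple lies in $n_i\cR$. Its entries are at most $n_i\log|\cU|$ in absolute value, since $0\le\lambda(c)\le c$.

We have $\sum_{i>j}A_i=I(\bX;\bV_{>j}|\bV_{\le j})$, so the last two steps of \eqref{eq:suffix} give \eqref{eq:A}. Now fix $j$ and write $m=m_j$. Then
\begin{equation}\label{eq:gsum}
\sum_{\tau\le m}g_\tau=I(U^m;V^m|\bX)\le H(\Omega_1,\ldots,\Omega_j),
\end{equation}
which gives \eqref{eq:Gamma}.

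For the leakage, let $T_\tau=(V^{\tau-1},Z_{\tau+1}^m)$. These variables depend on $j$, but the numbers $c_\tau$ do not. Since $I(U_\tau;V_\tau|T_\tau)\le c_\tau\le I(U_\tau;V_\tau)$, the pair $(T_\tau,U_\tau)$ is feasible in \eqref{eq:lambda}, and
\[
\lambda(c_\tau)\le c_\tau-I(U_\tau;V_\tau|T_\tau)+I(U_\tau;Z_\tau|T_\tau).
\]
By memorylessness, $U_\tau$ may be replaced by $U^m$ in the last two terms. Sum over $\tau$, and use $\sum_{\tau\le m}c_\tau=I(U^m;V^m)$ and Lemma~\ref{lem:sum} with $M=U^m$. This gives
\begin{equation}\label{eq:exposure}
\sum_{\tau\le m}\lambda(c_\tau)\le I(U^m;Z^m)=I(\bX;Z^m)+I(U^m;Z^m|\bX).
\end{equation}
Lemma~\ref{lem:sum} with $M=U^m$ and $Y=\bX$ also gives
\begin{equation}\label{eq:capable}
I(U^m;Z^m|\bX)-I(U^m;V^m|\bX)=\sum_{\tau\le m}\big[I(U_\tau;Z_\tau|\bX,T_\tau)-I(U_\tau;V_\tau|\bX,T_\tau)\big]\le m\Delta.
\end{equation}
Combining \eqref{eq:gsum}--\eqref{eq:capable} with $m\le NG(j/k)$, we get
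\[
\sum_{i\le j}E_i\le I(\bX;\bZ_{\le j})+N\Delta G(\tfrac jk).
\]
Step~3 of Section~\ref{sec:convfresh} used neither the sign of $E_i$ nor the class of the code. It therefore applies with $\cR$ in place of $\cR^+$ and $L+\Delta G$ in place of $L$. \qed

\subsection{Proof of Achievability in Theorems~\ref{thm:fresh} and~\ref{thm:stored}}\label{sec:ach}
Fix $k$, $\delta\in(0,1)$, and an $\cR$-schedule. We build a code with stored seeds, which will need only fresh seeds if the schedule takes values in $\cR^+$. Write $A=\Geff$ and $N'=(1-\delta)N$, and let
\[
(a_i,e_i,g_i)=\int_{(i-1)/k}^{i/k}(a,e,g)\ud G .
\]
This triple lies in $r_i\cR$ by Lemma~\ref{lem:region}(i). If $e_i>a_i$, replace it by $(a_i,a_i,0)\in r_i\cR$. We may thus assume that
\begin{equation}\label{eq:discrete}
e_i\le a_i,\qquad\sum_{i\le j}e_i\le L(\tfrac jk),\qquad\sum_{i\le j}g_i\le F(\tfrac jk).
\end{equation}
Integer lengths are obtained by rounding down, shortening each non-empty source description by $O(k)$ bits, and filling idle positions with zeros. This has no asymptotic effect.

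\emph{Source Coding}:
As in \cite{HFTM21,GOS23}, let $\hat R_i=\hat A(\frac ik)-\hat A(\frac{i-1}k)$, and describe $\bX_i$ with $N'\hat R_i$ bits by a deterministic rate-distortion code. If all descriptions are delivered, the distortion is at most
\begin{equation}\label{eq:achD}
\frac1k\sum_{i=1}^kD\big((1-\delta)k\hat R_i\big)+o(1)\le\int_0^1D\big((1-\delta)\hat A'(\alpha)\big)\ud\alpha+o(1),
\end{equation}
by Jensen's inequality.

\emph{Reshaping the Rate Profile}:
Place the descriptions in a first-in first-out queue, from which sub-block $i$ takes $N'a_i$ \emph{data bits}. Since $\hat A\ge A$, these bits are functions of $\bX_{\le i}$. Since $\hat A(1)=A(1)$, the queue is empty at the end.

\emph{Key Buffer}:
Following the idea of \cite{KKEY09,GTKES11}, we keep a buffer of key bits. Put $\beta_0=0$ and
\[
\pi_i=\min\{e_i^+,\beta_{i-1}\},\qquad\beta_i=\beta_{i-1}+e_i^--\pi_i=(\beta_{i-1}-e_i)^+ .
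\]
Sub-block $i$ adds $N'e_i^-$ new uniform bits from its seed to the buffer, and removes a string $K_i'$ of $N'\pi_i$ older bits. Let $K_i$ be the content of the buffer afterwards. By induction on $j$,
\begin{equation}\label{eq:buffer}
\sum_{i\le j}(e_i^+-\pi_i)=\beta_j+\sum_{i\le j}e_i=\max_{0\le h\le j}\sum_{i\le h}e_i\le L(\tfrac jk),
\end{equation}
where the inequality uses \eqref{eq:discrete} and the monotonicity of $L$. For an $\cR^+$-schedule the buffer is always empty.

\emph{Channel Coding}:
Nothing is sent if $r_i=0$. Otherwise, use the code of Lemma~\ref{lem:block} with $m=n_i$ for the triple $(a_i+e_i^-,e_i^+,g_i-e_i^-)/r_i$. This is allowed by Lemma~\ref{lem:region}(iv) and \eqref{eq:discrete}. The seed $\Omega_i$ consists of the new key bits and the independent random string of this code. It has at most $N'g_i$ bits, so \eqref{eq:budget} holds.

Let $\bar S_i$ consist of the new key bits and $N'(a_i-e_i^+)$ data bits. Let $\bar P_i$ consist of the other $N'e_i^+$ data bits, with $K_i'$ added modulo $2$ to the first $N'\pi_i$ of them. These strings need not be uniform. As in \cite[Lemma~1]{GOS23}, we therefore encode $(S_i,P_i)=(\bar S_i,\bar P_i)\oplus Q_i$, where $Q_i$ is a publicly known dither.

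Take $Q_i$ uniform and independent of everything else for the moment, so that Lemma~\ref{lem:block} applies. With $B_i=(\bX,K_i)$,
\begin{align}
I(B_i;\bZ_i|Q_i)&\stackrel{(a)}{\le}I(S_i;\bZ_i)+I(B_i,Q_i;P_i|S_i)\nonumber\\
&\stackrel{(b)}{\le}\delta n_i\log|\cU|+N'(e_i^+-\pi_i)+o(N).\label{eq:oneblock}
\end{align}
Step $(a)$ uses the Markov chain $(B_i,Q_i)\to(S_i,P_i)\to\bZ_i$. For $(b)$, note that $S_i$ is a function of $(B_i,Q_i)$, while $K_i'$ is uniform and independent of $(B_i,Q_i)$. Hence $H(P_i|B_i,Q_i,S_i)=N'\pi_i$.

The error probability of sub-block $i$ and the joint law of $(B_i,\bZ_i)$ involve no dither other than $Q_i$. By Remark~\ref{rem:select}, we can fix each $Q_i$ separately so that the error probability vanishes and $I(B_i;\bZ_i)$ obeys the bound \eqref{eq:oneblock}. The decoder then recovers all keys and data bits with probability tending to one. Since $d$ is bounded, \eqref{eq:achD} bounds the distortion.

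\emph{Leakage}:
With the dithers fixed, let $\Theta_i=I(B_i;\bZ_{\le i})$ and $\Theta_0=0$. Then
\begin{align*}
\Theta_i&\le I(B_i;\bZ_{<i})+I(B_i;\bZ_i)+I(\bZ_{<i};\bZ_i|B_i)\\
&\stackrel{(a)}{\le}I(B_i,K_i';\bZ_{<i})+I(B_i;\bZ_i)\stackrel{(b)}{=}\Theta_{i-1}+I(B_i;\bZ_i).
\end{align*}
Step $(a)$ uses the Markov chain $\bZ_{<i}\to(B_i,K_i')\to\bZ_i$. This chain holds because $(B_i,K_i')$ determines $(S_i,P_i)$, while the random string of the code and the channel noise are new. Step $(b)$ holds because $(B_i,K_i')$ consists of $B_{i-1}$ and the new key bits, which are independent of $(B_{i-1},\bZ_{<i})$. From \eqref{eq:buffer} and \eqref{eq:oneblock},
\begin{equation}\label{eq:achL}
\frac1NI(\bX;\bZ_{\le j})\le\frac{\Theta_j}N\le L(\tfrac jk)+\delta G(1)\log|\cU|+o(1).
\end{equation}

As $\delta\to0$, the integral in \eqref{eq:achD} tends to $\cD(A)$ by bounded convergence. Let $\delta\to0$ and let the schedule approach the infimum, both slowly enough as $n\to\infty$. The resulting codes satisfy \eqref{eq:dist} and \eqref{eq:leak}, which proves achievability in both theorems. \qed

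\subsection{Proofs of the Corollaries}\label{sec:cor}
\emph{Proof of Corollary~\ref{cor:det}}:
If $F\equiv0$, then $g=0$ almost everywhere with respect to $\mathrm dG$. The first claim follows from Theorem~\ref{thm:fresh} and Lemma~\ref{lem:region}(ii).

For the second claim, only achievability needs an argument. Fix $k$ and multiply the schedule by $1-\eta$, where $0<\eta<1$. Then \eqref{eq:achL} holds with $(1-\eta)L$ in place of $L$. For small $\delta$ and large $n$, the leakage is thus at most $L(j/k)$ for every $j$ with $L(j/k)>0$. If $L(j/k)=0$, then $e_i=g_i=0$ for all $i\le j$. By the last claim of Lemma~\ref{lem:block}, $\bZ_{\le j}$ is then exactly independent of $\bX$. Use constant encoders for small $n$, and let $\eta\to0$ in the diagonal argument that ends Section~\ref{sec:ach}. \qed

\medskip
\emph{Proof of Corollary~\ref{cor:linear}}:
By Lemma~\ref{lem:region}, $\kappa$ is concave, non-decreasing, continuous, and eventually equal to $C$. Put $e^*=\check L'/r$, which is non-negative and non-decreasing on $(0,1)$. We have $r\int_0^\alpha e^*\le\check L(\alpha)$, with equality for $\alpha<1$.

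Let $a$ satisfy \eqref{eq:detschedule}, and put $e=\lambda(a)$. For every $\theta>0$,
\[
\int_0^1(\theta-e)^+\ge\sup_\alpha\Big\{\theta\alpha-\frac{L(\alpha)}r\Big\}=\sup_\alpha\Big\{\theta\alpha-\frac{\check L(\alpha)}r\Big\}=\int_0^1(\theta-e^*)^+ ,
\]
since $L$ and $\check L$ have the same affine minorants. Applying \eqref{eq:hinge} to $-\kappa$ gives $\int_0^1a\le\int_0^1\kappa(e)\le\int_0^1\kappa(e^*)$. The lower bound now follows from $\cD(\Geff)\ge D(\Geff(1))$.

The choice $a=\kappa(e^*)$ satisfies \eqref{eq:detschedule} and is non-decreasing. Its effective CRDF is therefore convex and has a linear envelope, so it attains the bound. \qed

\section{Conclusion}\label{sec:conclusion}
For finite alphabets and finite distortion measures, we found the least distortion of secure sequential source-channel coding with fresh seeds, for every discrete memoryless wiretap channel and every cumulative randomness budget. This settles the question left open in \cite{GOS23} for the deterministic codes defined there and for their sub-block-wise randomized versions. For more capable channels we also found the least distortion with stored seeds, where a key buffer is an optimal use of the storage.

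We have not determined whether the inner bound of Theorem~\ref{thm:stored} is tight for arbitrary budgets when the legitimate channel is not more capable.

\end{document}
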